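# Gradient Descent for $k$-SVD on Indefinite Matrices: Two Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Jedra and Shah showed that gradient descent with step-size $\eta/\Vert x\Vert^2$ finds the leading eigenpair of a positive semi-definite matrix, because it imitates Heron's method for square roots. On a negative number, Heron's method is chaotic. We ask which eigenvector the gradient method computes when the matrix has negative eigenvalues. The answer depends on $c=-\lambda_{\min}/\lambda_{\max}$ through two sharp thresholds, which for $\eta=1/2$ are $3$ and $3+2\sqrt2$. Below the first, the iterates converge linearly to a global minimizer from every start that is not orthogonal to the top eigenspace. Between the two, almost no start aligns with either end of the spectrum. Above the second, the iterates align with the *bottom* eigenspace from a set of starts that has positive measure and empty interior. They do so at an explicit linear rate, while their norm fluctuates forever according to a Cauchy law. The same results show that, on positive semi-definite matrices, the method can still find the leading singular vector with step-sizes up to twice its stability limit.

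## 1 Introduction

**The task.** Let $M\in\mathbb R^{n\times n}$ be symmetric, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, not all equal, and orthonormal eigenvectors $u_1,\dots,u_n$. The $k$-SVD method of Jedra and Shah [JS25] extracts one eigenpair at a time by minimizing $g(x)=\frac14\Vert M-xx^\top\Vert_F^2$ with the iteration

$$x_{t+1}=x_t-\frac{\eta}{\Vert x_t\Vert^2}\nabla g(x_t)=a\,x_t+\eta\,\frac{Mx_t}{\Vert x_t\Vert^2},\qquad a:=1-\eta. \tag{1}$$

We study (1) with no sign assumption on the spectrum. Unless stated otherwise, $\eta\in(0,1)$.

**A bit of history.** On an eigenline with eigenvalue $\lambda$, and with $\eta=1/2$, iteration (1) is Heron's rule $y\mapsto\frac12(y+\lambda/y)$. For $\lambda>0$ it converges quadratically, and [JS25] build their analysis on this fact. For $\lambda<0$ it is a textbook example of chaos [Str91]. An indefinite matrix couples the two behaviors through the common factor $\Vert x_t\Vert^{-2}$.

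**Why study indefinite matrices?** They already occur in $k$-SVD. The dilation $\left(\begin{smallmatrix}0&N\\N^\top&0\end{smallmatrix}\right)$ of a rectangular matrix is indefinite, and inexact deflation can create negative eigenvalues. Moreover, we will see that an overly large step-size on a positive matrix is equivalent to an ordinary step-size on a negative one.

**Question of interest: which eigenvector does gradient descent compute?** The power method selects the eigenvalue of largest modulus, whereas the minimizers of $g$ select the largest positive eigenvalue. It is remarked in [JS25] that their proof should extend to matrices for which these coincide. To our knowledge, the case where they disagree has not been considered. Table 1 gives the answer.

| Regime | Prior work [JS25] | This work |
|---|---|---|
| $c\le0$ | linear convergence, at a rate depending on $x_0$ | rate independent of $x_0$ |
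| $0<c<3$ | asserted for $c\le1$ | global linear convergence |
| $3\le c<3+2\sqrt2$ | – | almost surely aligns with neither end |
| $c>3+2\sqrt2$ | – | aligns with the bottom with positive probability |

*Table 1: Behavior of (1) for $\eta=1/2$, where $c=-\lambda_n/\lambda_1$.*

**Summary of Contributions.** First, we prove that strict linear stability of the minimizers already implies global convergence. The proof is an exact dissipation identity for a potential built from a resolvent of $M$. Second, we determine when the chaotic dynamics on the bottom eigenspace attracts a set of positive measure, and we compute its rate and its statistics. Third, we transfer these results to step-sizes $\eta\in(1,2)$.

**Organization.** Section 2 states the results and Section 3 reviews related work. Section 4 explains the thresholds through the rank-one case. Sections 5 and 6 prove the two theorems. Technical lemmas are proved in the appendices.

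## 2 Main Results

Let $P_+$ and $P_-$ be the orthogonal projectors onto the eigenspaces of $\lambda_1$ and $\lambda_n$. Let $\theta_t^\pm\in[0,\pi/2]$ be the angles between $x_t$ and these spaces. Define the basins

$$\mathcal B_\pm=\{x_0:\ x_t\neq0\text{ for all }t,\ \text{and }\theta_t^\pm\to0\}.$$

Set $c=-\lambda_n/\lambda_1$ if $\lambda_1>0$, and $c=\infty$ otherwise. The thresholds are

$$c_1=\frac{1+a}{1-a}\quad<\quad c_2=\frac{1+\sqrt a}{1-\sqrt a}.$$

Statements about measure refer to Lebesgue measure, so they apply to Gaussian starts. For the initialization $x_0=Mx$ of [JS25], restrict $M$ to its range.

**Convergence to the top.** The first threshold is where the minimizers lose linear stability. Nothing goes wrong before that point.

**Theorem 1.** *Let $\lambda_1>0$.*

*(i) Suppose $c<c_1$, and put*

$$\gamma=\min_{i:\lambda_i<\lambda_1}\Big(1-\big(a+\eta\lambda_i/\lambda_1\big)^2\Big)>0,\qquad \kappa=\frac{\eta}{16}\min\{a\eta,\gamma\}.$$

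*For every $x_0$ with $P_+x_0\ne0$, the minimizer $x_\star=\sqrt{\lambda_1}\,P_+x_0/\Vert P_+x_0\Vert$ satisfies*

$$\Vert x_t-x_\star\Vert\le\frac{2}{\sqrt\eta}\cdot\frac{\lambda_1+\Vert x_0\Vert^2}{\Vert P_+x_0\Vert}\,(1-\kappa)^{t/2}\qquad\text{for all }t\ge0.$$

*(ii) If $c\ge c_1$, then $\mathcal B_+$ has measure zero.*

For $\eta=1/2$ and $\lambda_1>\lambda_2$, we have $1/\kappa=O\big(\max\{\frac{\lambda_1}{\lambda_1-\lambda_2},\frac1{3-c}\}\big)$ with an absolute constant. This improves on [JS25] even when $M\succeq0$. Their iteration count has an additional factor of order $\min\{\cos^{-2}\theta_0^+,\lambda_1/\lambda_d\}$, where $d$ is the rank, and this can be of order $n$ for a random start. A dilation has $c=1$, so it is covered for every $\eta\in(0,1)$.

**Chaotic alignment with the bottom.** Let $\nu$ be the law of the absolute value of a standard Cauchy variable. For $\lambda_n<0$, define

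$$R_i=\Big|\sqrt a+\sqrt{\eta\lambda_i/|\lambda_n|}\Big|^2,\qquad R=\max_{i:\lambda_i>\lambda_n}R_i .$$

The second square root is imaginary when $\lambda_i<0$, and then $R_i=a+\eta\lambda_i/\lambda_n$. Hence $R<1$ exactly when $c>c_2$.

**Theorem 2.** *Let $\lambda_n<0$.*

*(i) If $c<c_2$, then $\mathcal B_-$ has measure zero.*

*(ii) If $c>c_2$, then $\mathcal B_-$ has positive measure and empty interior. Moreover, $\nu\{\rho:\rho\sqrt{|\lambda_n|}\,v\in\mathcal B_-\}\to1$ as the unit vector $v$ approaches the bottom eigenspace.*

*(iii) If $c>c_2$, then for almost every $x_0\in\mathcal B_-$,*

$$\lim_{t\to\infty}(\tan\theta_t^-)^{1/t}=R,$$

*and the empirical distribution of $(\Vert x_t\Vert/\sqrt{|\lambda_n|})_{t<T}$ converges weakly to $\nu$.*

In (iii) the iterates are unbounded and also return arbitrarily close to zero. They nevertheless compute an eigenpair. Their direction converges linearly, up to sign, and the running median of $\Vert x_t\Vert^2$ converges to $|\lambda_n|$.

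**Corollary 1.** *If $c_1\le c<c_2$, then almost every $x_0$ lies in neither basin. If in addition all negative eigenvalues of $M$ are equal, then for almost every $x_0$ the line spanned by $x_t$ has no limit.*

**Step-sizes beyond the stability limit.** At a minimizer, the Jacobian of (1) has the radial eigenvalue $1-2\eta$. Thus the minimizers are unstable for $\eta>1$. However, for $\eta\in(1,2)$ the sequence $(-1)^tx_t$ obeys (1) with step-size $2-\eta$ and matrix $-\frac{\eta}{2-\eta}M$. Applying Theorem 2 with $c=\infty$ gives the following.

**Corollary 2.** *Let $M\succeq0$, $\lambda_1>\lambda_2$ and $\eta\in(1,2)$. Then $\mathcal B_+$ has positive measure. For almost every $x_0\in\mathcal B_+$,*

$$\lim_{t\to\infty}(\tan\theta_t^+)^{1/t}=1-(2-\eta)\frac{\lambda_1-\lambda_2}{\lambda_1},$$

*and the running median of $\Vert x_t\Vert^2$ converges to $\frac\eta{2-\eta}\lambda_1$.*

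So the unstable step-size $\eta$ aligns at exactly the asymptotic rate of the stable step-size $2-\eta$.

## 3 Related Work

**Gradient methods for eigenvectors.** The closest work is [JS25]. Iteration (1) is the rank-one symmetric case of scaled gradient descent [TMC21, LZMH25], whose analyses concern positive semi-definite targets or two-factor models. Lu, Diakonikolas and Wang [LDW26] treat arbitrary symmetric matrices with gradient descent on the sphere. Beyond the stability limit, they find period-two motion in the span of the two extreme eigenvectors. In (1) the norm is itself a dynamical variable, and it produces both the chaos and the second threshold.

**Large step-sizes.** For factorization with a fixed step-size, period-two orbits [CB23], fractal convergence regions [LM25] and state-dependent Lyapunov functions [Moo26] have been studied. Corollary 2 concerns a different phenomenon: the optimization fails, but the eigenvector is recovered at a rate known in closed form.

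**Boole maps and riddled basins.** The invariance of the Cauchy law under the maps in Section 4 is classical [Let77, Aar78]. The principle that a transverse Lyapunov exponent decides whether a chaotic invariant set attracts a set of positive measure comes from the theory of riddled basins and blowout bifurcations [AYYK92, OS94]. Exact transverse exponents for a singular planar map were computed in [BCP97]. We follow this principle. The standard theorems assume smoothness near the invariant set, whereas (1) has a pole on it, so we give a direct proof.

## 4 Building Intuition with a Rank 1 Matrix: Heron's Method on a Negative Number

On an eigenline with eigenvalue $-1$, iteration (1) is

$$f(y)=ay-\eta/y .$$

For $\eta=1/2$ we have $f(\cot\phi)=\cot2\phi$. For general $\eta$, we use the following standard result.

**Fact** [You90, Kif90]. *A $C^2$ expanding circle map that preserves Lebesgue measure is ergodic. For each continuous $\psi$ and each $\delta>0$, the measure of the points whose $T$-step average of $\psi$ differs from $\int\psi$ by more than $\delta$ decays exponentially in $T$.*

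**Lemma 1.** *In the coordinate $\arctan y\in\mathbb R/\pi\mathbb Z$, the map $f$ is analytic, preserves Lebesgue measure, and has derivative*

$$J(y)=\frac{ay^2+\eta}{a^2y^2+\eta^2}\ge\frac1{\max\{a,\eta\}}>1.$$

*Moreover, $\int\log|A\rho^2+B|\,d\nu(\rho)=2\log|\sqrt A+\sqrt B|$ for $A>0$ and $B\in\mathbb R$.*

*Proof.* The formula for $J$ follows from

$$1+f(y)^2=(1+y^2)(a^2y^2+\eta^2)/y^2. \tag{2}$$

Write $1/J=aw+\eta(1-w)$ with $w=ay^2/(ay^2+\eta)$. The two preimages of a point have product $-\eta/a$, so their values of $w$ sum to one. Their values of $1/J$ therefore sum to one, which is invariance. For the integral, factor the quadratic and use Poisson's formula: a standard Cauchy variable $Y$ satisfies $\mathbb E\log|Y-\zeta|=\log|i-\zeta|$ when $\operatorname{Im}\zeta\le0$. ∎

Both thresholds can now be guessed. Each step multiplies the component along $u_i$ by $a+\eta\lambda_i/\Vert x_t\Vert^2$. On the top eigenline, $\Vert x_t\Vert^2$ settles at $\lambda_1$, and the multiplier of $u_n$ reaches $-1$ at $c=c_1$. On the bottom eigenline, the norm samples a Cauchy law. By Lemma 1 the multiplier then has geometric mean $R_i$, and $R_1=1$ at $c=c_2$. The next two sections turn these linearizations into proofs.

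We will repeatedly use one elementary observation.

**Lemma 2.** *Under (1), preimages of null sets are null. In particular, for almost every $x_0$ we have $u_i^\top x_t\ne0$ for all $i$ and $t$.*

*Proof.* The Jacobian determinant is a rational function that tends to $a^n$ at infinity. Hence the map is a local diffeomorphism outside a closed null set. ∎

## 5 Convergence Analysis below the First Threshold: Establishing Theorem 1

Rescale so that $\lambda_1=1$. The vector $P_+x_t$ is multiplied by a positive scalar at each step. It therefore stays nonzero and keeps its direction.

**Step 1. An exact dissipation identity.** Define

$$w_i=1+2a(1-\lambda_i)\ge1,\qquad S(x)=\sum_i\frac{(u_i^\top x)^2}{w_i},\qquad V(x)=\frac{1+S(x)}{2\Vert P_+x\Vert}.$$

For $\eta=1/2$ we have $S(x)=x^\top(2I-M)^{-1}x$. If all weights were one, $V$ would be the hyperbolic cosine of the distance to $x_\star$ in the Poincaré half-space $\{x:x_\star^\top x>0\}$. This geometry is suggested by the case $M=\operatorname{diag}(1,-1)$, $\eta=1/2$, where (1) is Heron's method in the complex plane. The weights are what allow the argument to reach $c_1$.

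**Lemma 3.** *Let $x'$ be the iterate following $x$, and put $s=\Vert x\Vert^{-2}$, $m=a+\eta s$ and $\mu_i=a+\eta\lambda_i$. Then*

$$V(x')=V(x)-\frac{\mathcal D(x)}{2m\Vert P_+x\Vert},\qquad \mathcal D(x)=\sum_i\frac{(u_i^\top x)^2}{w_i}\Big[a\eta(s-1)^2+(1-\mu_i^2)s^2\Big].$$

*Proof.* Comparing the coefficients of $1$, $s$ and $s^2$ gives

$$(a+\eta\lambda_is)^2=m+w_i\,\eta s(s-1)-a\eta(s-1)^2-(1-\mu_i^2)s^2 .$$

Multiply by $(u_i^\top x)^2/w_i$ and sum over $i$. Since $s\Vert x\Vert^2=1$, we obtain $S(x')=mS(x)+\eta(s-1)-\mathcal D(x)$. Now use $1+\eta(s-1)=m$ and $\Vert P_+x'\Vert=m\Vert P_+x\Vert$. ∎

**Step 2. Contraction of the potential.** Suppose $c<c_1$. Then $\mu_n>-1$, so $\gamma>0$, and $w_i\le1+4a/\eta\le4/\eta$. Along the orbit,

$$\frac\eta4\cdot\frac{\Vert x-x_\star\Vert^2}{2\Vert P_+x\Vert}\le V(x)-1\le\frac{\Vert x-x_\star\Vert^2}{2\Vert P_+x\Vert}. \tag{3}$$

Write $r=\Vert x\Vert^2$ and $\sigma=\sin^2\theta^+$. Since $mr=ar+\eta\le\max\{1,r\}$,

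$$\frac{\mathcal D(x)}{m}\ge\frac\eta4\min\{a\eta,\gamma\}\,\frac{(1-r)^2+\sigma}{\max\{1,r\}}.$$

On the other hand,

$$\Vert x-x_\star\Vert^2\le(1-\sqrt r)^2+2\sqrt r\,\sigma\le4\,\frac{(1-r)^2+\sigma}{\max\{1,r\}}.$$

The last inequality is affine in $\sigma\in[0,1]$, so it suffices to check the endpoints. At $\sigma=0$ it follows from $\max\{1,r\}\le(1+\sqrt r)^2$. At $\sigma=1$ it is clear for $r\le1$, and for $r\geq1$ it reads $3r^2-9r+8\ge0$, which always holds.

Thus $\mathcal D(x)/m\ge\kappa\Vert x-x_\star\Vert^2$. Lemma 3 and (3) give

$$V(x_{t+1})-1\le(1-\kappa)\big(V(x_t)-1\big).$$

Since $\Vert P_+x_t\Vert\le2V(x_t)\le2V(x_0)$, the left side of (3) yields $\Vert x_t-x_\star\Vert^2\le\frac{16}\eta V(x_0)^2(1-\kappa)^t$. Together with $S(x_0)\le\Vert x_0\Vert^2$, this proves (i).

**Step 3. Sharpness.** Let $c\ge c_1$. By Lemma 2, it suffices to rule out an $x_0\in\mathcal B_+$ with $u_n^\top x_t\ne0$ for all $t$. For such a point, the norms $\rho_t=\Vert x_t\Vert$ satisfy

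$$\rho_{t+1}=(a\rho_t+\eta/\rho_t)\frac{\cos\theta^+_t}{\cos\theta^+_{t+1}}=(a\rho_t+\eta/\rho_t)(1+o(1)).$$

They are bounded below, since $a\rho+\eta/\rho\ge2\sqrt{a\eta}$. They are then bounded above, since $a<1$. The map $\tau\mapsto\log(ae^\tau+\eta e^{-\tau})$ fixes $0$ and is a strict contraction on bounded intervals. Hence $s_t=\rho_t^{-2}\to1$.

If $c>c_1$, the multiplier of $|u_n^\top x_t|$ tends to $|\mu_n|>1$, which contradicts boundedness.

If $c=c_1$, every term of $\mathcal D$ is still nonnegative, so Lemma 3 gives $\sum_t(s_t-1)^2<\infty$. For large $t$, the multipliers of $|u_n^\top x_t|$ and $\Vert P_+x_t\Vert$ are $1+c\eta(s_t-1)$ and $1+\eta(s_t-1)$. Therefore $|u_n^\top x_t|/\Vert P_+x_t\Vert^{c}$ has a positive limit. This contradicts $\theta_t^+\to0$. ∎

## 6 Analysis of the Chaotic Regime: Establishing Theorem 2

For $c<c_1$, Theorem 1 already shows that $\mathcal B_-$ is null. We therefore assume $c\ge c_1>1$ and rescale so that $\lambda_n=-1$. From now on, $i$ ranges over the indices with $\lambda_i>-1$. Then $\bar\lambda:=\max_i|\lambda_i|<1$.

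**Step 1. Separating the norm from the direction.** Write $P_-x_t=y_tu$, where $u=P_-x_0/\Vert P_-x_0\Vert$. As long as $y_t\ne0$, set

$$\rho_t=\Vert x_t\Vert,\qquad z_t=(u_i^\top x_t/y_t)_i,\qquad p_t=\tfrac12\log(1+\Vert z_t\Vert^2).$$

Then $\Vert z_t\Vert=\tan\theta_t^-$ and $\rho_t=|y_t|e^{p_t}$. With $F=|f|$, iteration (1) becomes

$$\rho_{t+1}=F(\rho_t)e^{p_{t+1}-p_t},\qquad z_{t+1,i}=\Gamma_i(\rho_t)z_{t,i},\qquad \Gamma_i(\rho)=\frac{a\rho^2+\eta\lambda_i}{a\rho^2-\eta}. \tag{4}$$

The pole of $\Gamma_i$ can be removed by telescoping. Let

$$H(\rho)=\rho+1/\rho,\qquad\psi_i(\rho)=\log\frac{|a\rho^2+\eta\lambda_i|}{a^2\rho^2+\eta^2}.$$

By (2),

$$\frac{H(F(\rho))}{H(\rho)}=\frac{a^2\rho^2+\eta^2}{|a\rho^2-\eta|}\ge\min\{a,\eta\}. \tag{5}$$

The function $\log H$ is 1-Lipschitz in $\log\rho$. So any sequences $(\rho_t)$, $(p_t)$ obeying the first recursion in (4) satisfy

$$\prod_{j<t}|\Gamma_i(\rho_j)|=\frac{H(\rho_t)}{H(\rho_0)}\exp\Big(\sum_{j<t}\psi_i(\rho_j)+\xi_t\Big),\qquad|\xi_t|\le\sum_{j<t}|p_{j+1}-p_j|. \tag{6}$$

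Lemma 1 gives $\int\psi_i\,d\nu=\log R_i$.

**Step 2. Comparison with the one-dimensional map.** The map $F$ sends each of $(0,\sqrt{\eta/a})$ and $(\sqrt{\eta/a},\infty)$ bijectively onto $(0,\infty)$. Call the inverse branches $G_-$ and $G_+$. Put $\operatorname{dist}(\rho,\rho')=|\arctan\rho-\arctan\rho'|$, so that $\nu$ is normalized length.

Fix a ray of starting points, and hence $z_0$. Fix also a nonincreasing sequence $(\epsilon_t)$. Define

$$E_T=\{\rho_0>0:\ y_t\ne0\text{ and }\Vert z_t\Vert\le\epsilon_t\text{ for all }t\le T\},\qquad E_\infty=\bigcap_TE_T .$$

For $\rho_0\in E_T$ and $t<T$, let $\omega_t\in\{-,+\}$ be the branch containing $\rho_t$. We call $\omega$ the itinerary, and set

$$h_T(\rho_0)=G_{\omega_0}\circ\dots\circ G_{\omega_{T-1}}(\rho_T).$$

**Lemma 4.** *There are $\epsilon_*,C>0$, depending only on $\eta$ and $\bar\lambda$, such that the following hold whenever $\epsilon_0\le\epsilon_*$.*

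*(i) For $\rho_0\in E_T$ and $t\le T$, we have $\operatorname{dist}(\rho_t,F^t(h_T(\rho_0)))\le C\epsilon_t$.*

*(ii) With $K_T=\exp(C\sum_{t<T}\epsilon_t)$, every Borel set $A\subseteq E_T$ satisfies*

$$K_T^{-1}\nu(A)\le\nu(h_T(A))\le K_T\,\nu(A).$$

The proof is in Appendix A.

**Step 3. Alignment forces the Cauchy law.**

**Lemma 5.** *For almost every $x_0\in\mathcal B_-$, the sequence $(\rho_t)$ is equidistributed for $\nu$, and*

$$\frac1t\log|z_{t,i}|=\frac1t\sum_{j<t}\psi_i(\rho_j)+o(1)\qquad\text{for every }i. \tag{7}$$

*Proof.* Fix $\delta>0$ and a function $\psi$ that is 1-Lipschitz for $\operatorname{dist}$. Let $A_T$ be the set of points whose $T$-step average of $\psi$ under $F$ deviates from $\int\psi\,d\nu$ by more than $\delta$. Since $F^t(|y|)=|f^t(y)|$, Lemma 1 and the Fact give $\nu(A_T)=O(e^{-\beta T})$ for some $\beta>0$.

Choose a constant sequence $\epsilon_t=\epsilon\le\epsilon_*$ with $C\epsilon\le\min\{\delta,\beta/2\}$. Suppose $\rho_0\in E_T$ and the average of $\psi(\rho_t)$ over $t<T$ deviates by more than $2\delta$. Then $h_T(\rho_0)\in A_T$ by Lemma 4(i). By Lemma 4(ii), such $\rho_0$ have measure $O(e^{-\beta T/2})$. By Borel–Cantelli, the limiting deviation is at most $2\delta$ for almost every $\rho_0\in E_\infty$.

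This holds on every ray. It therefore holds for almost every point whose whole orbit satisfies $\Vert z_t\Vert\le\epsilon$. Each orbit in $\mathcal B_-$ eventually reaches such a point, so Lemma 2 extends the conclusion to almost all of $\mathcal B_-$. Taking countably many $\psi$ and $\delta$ proves equidistribution.

Next we show that $\log H(\rho_t)=o(t)$. By (4) and (5), $H(\rho_t)$ shrinks by at most a constant factor per step. Suppose $H(\rho_t)\ge e^{\delta t}$ for infinitely many $t$. Then $H(\rho_j)\ge e^{\delta t/2}$ throughout $t\le j\le(1+\delta')t$, for a fixed $\delta'>0$. This contradicts equidistribution, because $\nu$ has no mass at $0$ or $\infty$.

Finally, $p_t\to0$ gives $\xi_t=o(t)$, so (6) and Lemma 2 imply (7). ∎

**Step 4. Trapping and the exact rate.** The next two lemmas are proved in Appendices B and C.

**Lemma 6.** *Let $R<q<1$ and $\epsilon_t=\epsilon q^t$ with $0<\epsilon\le\epsilon_*$. Then*

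$$\liminf_{z_0\to0}\nu(E_\infty)\ge e^{-C\epsilon/(1-q)}.$$

**Lemma 7.** *In the same setting, for almost every $\rho_0\in E_\infty$ and every $i$, we have $\frac1t\sum_{j<t}\psi_i(\rho_j)\to\log R_i$, provided no term equals $-\infty$.*

**Step 5. Putting everything together.**

*Proof of (i).* Here $\lambda_1>0$, so $\psi_1$ is continuous on $[0,\infty]$. By Lemma 5, almost every $x_0\in\mathcal B_-$ satisfies $|z_{t,1}|^{1/t}\to R_1>1$. This is incompatible with $z_t\to0$, so $\mathcal B_-$ is null.

*Proof of (ii).* The starts corresponding to $E_\infty$ in Lemma 6 lie in $\mathcal B_-$. Letting $\epsilon\to0$ gives the stated limit, and integrating over rays gives positive measure.

Suppose $\mathcal B_-$ contains an open ball. Choose a constant sequence $\epsilon_t=\epsilon\le\epsilon_*$ with $e^{C\epsilon}\max\{a,\eta\}<1$. Each $\Vert z_t\Vert$ is continuous on the ball. By Baire's theorem, there are a smaller ball and a time $t_0$ such that $\Vert z_t\Vert\le\epsilon$ on it for all $t\ge t_0$.

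The $t_0$-step map is a local diffeomorphism almost everywhere, so the image of this ball contains a radial segment. That segment lies in the set $E_\infty$ of its ray. By connectedness it has a single itinerary. Lemmas 1 and 4 then bound its $\nu$-measure by $(e^{C\epsilon}\max\{a,\eta\})^T\to0$, a contradiction.

*Proof of (iii).* Lemma 5 gives the Cauchy law. Bound $\psi_i$ in (7) by the continuous function $\max\{\psi_i,-K\}$ and let $K\to\infty$. This gives $\limsup_t\Vert z_t\Vert^{1/t}\le R$ almost everywhere on $\mathcal B_-$. Hence, for $q\in(R,1)$ and $\epsilon_t=\epsilon_*q^t$, almost every orbit in $\mathcal B_-$ eventually reaches the set $E_\infty$ of some ray. Lemmas 7 and 2, together with (7), give $|z_{t,i}|^{1/t}\to R_i$ for every $i$. ∎

## 7 Conclusion

On a general symmetric matrix, gradient descent with step-size $\eta/\Vert x\Vert^2$ inherits both behaviors of Heron's method. The convergent behavior prevails globally for as long as it is linearly stable. The chaotic behavior becomes attracting at a strictly larger threshold, and it too computes an eigenpair.

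Three points remain undecided: the behavior of $\mathcal B_-$ at $c=c_2$, whether $\mathcal B_-$ has full measure when $c>c_2$, and whether a negative eigenvalue other than $\lambda_n$ can attract a set of positive measure. All results are for exact arithmetic.

## Appendix A: Proof of Lemma 4

In the coordinate $\tau=\log(\rho\sqrt{a/\eta})$,

$$F=2\sqrt{a\eta}\,|\sinh\tau|,\qquad\Gamma_i=\frac{1+\lambda_i}2\coth\tau+\frac{1-\lambda_i}2. \tag{8}$$

In particular, $|d\log F/d\tau|=|\coth\tau|>1$. So $G_\pm$ are 1-Lipschitz in $\log\rho$.

**Step 1. Shadowing.** Let $\rho_t^*=F^t(h_T(\rho_0))$, so that $\rho_T^*=\rho_T$. We have $\rho_t=G_{\omega_t}(F(\rho_t))$ and $\rho^*_t=G_{\omega_t}(\rho^*_{t+1})$. Also, $\operatorname{dist}(F(\rho_t),\rho_{t+1})\le|p_{t+1}-p_t|\le\epsilon_t$. By Lemma 1,

$$\operatorname{dist}(\rho_t,\rho_t^*)\le\max\{a,\eta\}\big(\epsilon_t+\operatorname{dist}(\rho_{t+1},\rho_{t+1}^*)\big).$$

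Backward induction proves (i).

**Step 2. An invariant cone.** Take two distinct points of $E_T$ with the same itinerary, and mark the second orbit with tildes. Define

$$d_t=|\tau_t-\tilde\tau_t|,\quad D_t=\Big|\log\frac{F(\rho_t)}{F(\tilde\rho_t)}\Big|,\quad L_t=\Big|\log\frac{|y_t|}{|\tilde y_t|}\Big|,\quad\delta_t=\Vert z_t-\tilde z_t\Vert .$$

Since $\log|y|=\log\rho-p$ and $\Vert\nabla_zp\Vert\le\Vert z\Vert$,

$$|L_t-d_t|\le|p_t-\tilde p_t|\le\epsilon_t\delta_t. \tag{9}$$

We claim that $\delta_t\le L_t$ for all $t\le T$. This holds at $t=0$, where $\delta_0=0$. Assume it at some $t<T$. Drop the index, use primes for time $t+1$, and write $\epsilon=\epsilon_*$.

By (9), $d\ge(1-\epsilon)L$, and the differences $\tau-\tilde\tau$ and $\log|y|-\log|\tilde y|$ have the same sign. Since $\tau$ and $\tilde\tau$ have the same sign, we may assume by symmetry that $|\tilde\tau|\le|\tau|$. Put $k=\coth|\tau|\le\tilde k=\coth|\tilde\tau|$. Then

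$$\Delta:=D-d=\int_{|\tilde\tau|}^{|\tau|}(\coth s-1)\,ds\ge(k-1)d.$$

Because $\coth s+\tanh s\ge2$, we also have

$$1-\frac k{\tilde k}\le\log\frac{\tilde k}k=\int_{|\tilde\tau|}^{|\tau|}(\coth s-\tanh s)\,ds\le2\Delta .$$

Now write $z'-\tilde z'=\Gamma(z-\tilde z)+(\Gamma-\tilde\Gamma)\tilde z$, where $\Gamma=\operatorname{diag}(\Gamma_i)$. By (8), the $i$-th entry of the second term has modulus

$$\frac{1+\lambda_i}2(\tilde k-k)|\tilde z_i|\le2\Delta\,\frac{1+\lambda_i}2\tilde k|\tilde z_i|\le2\Delta\big(|\tilde z_i'|+|\tilde z_i|\big).$$

So that term has norm at most $4\epsilon\Delta$.

For the first term, (8) gives $|\Gamma_i|\le b+\frac{1+\bar\lambda}2(k-1)$, where $b=1$ if $\tau>0$ and $b=\bar\lambda$ if $\tau<0$. Moreover, $(k-1)\delta\le\Delta/(1-\epsilon)$. For small enough $\epsilon_*$, we conclude that

$$\delta'\le bL+\Big(\frac{1+\bar\lambda}{2(1-\epsilon)}+4\epsilon\Big)\Delta\le bL+\Delta .$$

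It remains to show that $L'\ge bL+\Delta$. We use $\log|y'|=\log F(\rho)-p=\log|y|+\log(F(\rho)/\rho)$.

- If $\tau>0$, then $\log(F(\rho)/\rho)$ is increasing in $\tau$. Its difference between the two orbits has modulus $\Delta$ and the sign of $\log|y|-\log|\tilde y|$. Hence $L'=L+\Delta$.
- If $\tau<0$, then $L'\ge D-\epsilon\delta\ge(1-2\epsilon)L+\Delta$. This suffices once $1-2\epsilon_*\ge\bar\lambda$.

This proves the claim.

**Step 3. Distortion.** By the claim and (9), $|p_t-\tilde p_t|\le2\epsilon_td_t$. Then (4) and $d_t\le D_t$ give $|d_{t+1}-D_t|\le2\epsilon_t(D_t+d_{t+1})$. That is, $d_{t+1}=e^{O(\epsilon_t)}D_t$.

We use the following observation twice. If $\log|\Phi'|$ is $\Lambda$-Lipschitz on an interval, then moving each of two points by at most $\epsilon$ changes the divided difference of $\Phi$ by a factor of at most $e^{\Lambda\epsilon}$.

First take $\Phi(s)=\arctan e^s$, for which $\Lambda=1$. Since $|\log\rho_{t+1}-\log F(\rho_t)|\le\epsilon_t$ on both orbits,

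$$\operatorname{dist}(\rho_{t+1},\tilde\rho_{t+1})=e^{O(\epsilon_t)}\operatorname{dist}(F(\rho_t),F(\tilde\rho_t)).$$

Next take $\Phi$ to be the branch of $F$ in the coordinate $\arctan\rho$, where $\log J$ is Lipschitz. By Step 1,

$$\frac{\operatorname{dist}(\rho_{t+1},\tilde\rho_{t+1})}{\operatorname{dist}(\rho_t,\tilde\rho_t)}=e^{O(\epsilon_t)}\,\frac{\operatorname{dist}(\rho^*_{t+1},\tilde\rho^*_{t+1})}{\operatorname{dist}(\rho^*_t,\tilde\rho^*_t)} .$$

Multiply over $t<T$, and recall that starred and unstarred points agree at time $T$. This shows that $h_T$ is $K_T$-bi-Lipschitz on each itinerary class, for a suitable $C$. Different classes have disjoint images, so (ii) follows. ∎

## Appendix B: Proof of Lemma 6

Choose $K$ so that $\bar\psi_i=\max\{\psi_i,-K\}$ satisfies $\int\bar\psi_i\,d\nu<\log q$ for every $i$. These functions are Lipschitz in $\log\rho$. For $\rho_t^*=F^t(\rho^*)$, define

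$$W(\rho^*)=\max_i\,\sup_{t\ge0}\ q^{-t}H(\rho_t^*)\exp\sum_{j<t}\bar\psi_i(\rho_j^*).$$

Birkhoff's theorem, applied to $\bar\psi_i$ and to the integrable function $\log H$, shows that $W<\infty$ almost everywhere.

Fix such a point $\rho^*$, its itinerary $\omega$, and a horizon $T$. For $p$ in the cube $\prod_{t=0}^T[0,\epsilon_t]$, define backwards

$$\rho_T=\rho_T^*,\qquad\rho_t=G_{\omega_t}(e^{p_t-p_{t+1}}\rho_{t+1}).$$

Then set $z_{t,i}=z_{0,i}\prod_{j<t}\Gamma_i(\rho_j)$. Since $G_\pm$ are 1-Lipschitz in $\log\rho$, we have $|\log(\rho_t/\rho_t^*)|\le\epsilon_t/(1-q)$. These errors are summable, so (6) gives

$$\Vert z_t\Vert\le C'\,W(\rho^*)\,\Vert z_0\Vert\,q^t,$$

where $C'$ does not depend on $T$, $p$, $\rho^*$ or $z_0$.

Suppose that $C'W(\rho^*)\Vert z_0\Vert\le\epsilon$. Then the continuous map $p\mapsto\big(\frac12\log(1+\Vert z_t\Vert^2)\big)_{t\le T}$ sends the cube into itself. By Brouwer's theorem it has a fixed point. The corresponding sequences solve (4), so they form a true orbit. This orbit has $\rho_0\in E_T$ and $h_T(\rho_0)=\rho^*$.

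Lemma 4(ii) now gives

$$\nu(E_T)\ge e^{-C\epsilon/(1-q)}\,\nu\{\rho^*:C'W(\rho^*)\Vert z_0\Vert\le\epsilon\}.$$

Let $T\to\infty$ and then $z_0\to0$. ∎

## Appendix C: Proof of Lemma 7

The maps $G_\pm$ are 1-Lipschitz in $\log\rho$, and $\sum_t\epsilon_t<\infty$. Hence $h_T$ converges pointwise on $E_\infty$ to a map $h$. The orbit $\rho_t^*=F^t(h(\rho_0))$ satisfies $|\log(\rho_t/\rho^*_t)|\le\epsilon_t/(1-q)$.

For an open set $O$, Fatou's lemma and Lemma 4(ii) give

$$\nu(h^{-1}(O))\le\liminf_T\nu(h_T^{-1}(O))\le e^{C\epsilon/(1-q)}\nu(O).$$

So $h$ pulls null sets back to null sets. By Birkhoff's theorem, for almost every $\rho_0\in E_\infty$ the averages of $\psi_i(\rho_t^*)$ converge to $\log R_i$. In particular, $\psi_i(\rho_t^*)=o(t)$.

The function $e^{\psi_i}$ is Lipschitz in $\log\rho$. Therefore

$$e^{\psi_i(\rho_t)}=e^{\psi_i(\rho_t^*)}+O(q^t)=e^{\psi_i(\rho_t^*)}(1+o(1)).$$

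If all terms are finite, the two sequences of averages have the same limit. ∎

## Appendix D: Proof of Corollary 1

The first assertion combines Theorems 1(ii) and 2(i). For the second, take $x_0$ outside both basins, with all coordinates $u_i^\top x_t$ nonzero. By Lemma 2, almost every $x_0$ qualifies. Suppose the line spanned by $x_t$ converges to the line spanned by $v$.

If $v$ had nonzero coordinates along $u_i$ and $u_j$ with $\lambda_i\ne\lambda_j$, then

$$\frac{a\Vert x_t\Vert^2+\eta\lambda_i}{a\Vert x_t\Vert^2+\eta\lambda_j}\to1 .$$

This forces $\Vert x_t\Vert\to\infty$, which is impossible because $\Vert x_{t+1}\Vert\le a\Vert x_t\Vert+\Vert M\Vert/\Vert x_t\Vert$.

So $v$ is an eigenvector. Choose $j$ with $u_j^\top v\neq0$. The eigenvalue $\lambda_j$ is neither $\lambda_1$ nor $\lambda_n$, so it lies in $[0,\lambda_1)$. Then $|u_1^\top x_t|/|u_j^\top x_t|$ increases with $t$ and cannot tend to zero, a contradiction. ∎
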